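# Uniform Exploration Is Optimal for Boosting Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms for large policy classes are usually built on top of a supervised learner. When the contexts are adversarial and no model of the losses is assumed, the natural subroutine is a full-information online learner, possibly a weak one. Exp4 shows that regret of order $\sqrt T$ is statistically possible, but known reductions to such a learner stop at $T^{2/3}$, or at $T^{3/4}$ when the learner is weak.

We determine the best possible rate. Consider $K$ actions and a weak learner with edge $\alpha$ and regret $\sqrt{Dm}$ on $m$ examples. Boosting with uniform exploration has regret $O((K^2D/\alpha^2)^{1/3}T^{2/3})$. We prove that no reduction improves on this by more than a factor $O((\log K)^{1/3})$, even on i.i.d. data, unless its cost is exponential in $D/(\alpha^2\log K)$.

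Adding an exact offline optimization oracle does not restore the $\sqrt T$ rate. With both oracles, every efficient reduction has regret $\tilde\Omega(T^{4/7})$ on adversarial contexts. The lower bounds need no complexity assumption.

## 1 Introduction

In the contextual bandit problem, a learner repeatedly sees a context, picks one of $K$ actions, and observes only the loss of that action. It competes with the best policy in a class $\Pi$. The Exp4 algorithm [2] has regret $O(\sqrt{KT\log|\Pi|})$ on arbitrary sequences, but it keeps a weight for every policy.

The standard remedy is to access $\Pi$ through a supervised learning subroutine. With stochastic contexts, offline optimization suffices for $\sqrt T$ regret [1, 4]. With adversarial contexts, online regression suffices if the losses follow a known model [11]. When neither assumption holds, offline optimization is insufficient even under full information [13]. It is then natural to assume a full-information online learner for $\Pi$. Boosting asks for less: a *weak* online learner, which captures only an $\alpha$ fraction of the best policy's advantage over random play [14].

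In this paper we ask whether such a learner can be efficiently converted into a bandit algorithm with $\sqrt T$ regret. The reduction may run many copies of the learner, rewind them, feed them invented data, and aggregate their answers in any way. We show that the answer is no, and that uniform exploration is essentially the best strategy.

### 1.1 Challenges and techniques

Our lower bounds construct a valid online learner that knows a good policy but does not disclose it. There are three obstacles.

(a) The learner must have low regret on every input. The reduction can replay its observations many times, amplifying any correlation they have with the good policy.

(b) Boosting magnifies small signals. Predictions that are only slightly biased toward the good policy give it away.

(c) An offline oracle reveals good policies on past contexts. The reduction can use these as noiseless labels for the online learner.

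For (a), we use a learner that ignores the hidden policy and bets separately on each context. It predicts outside the simplex and projects back at the end. Its winnings grow quadratically with the accumulated cost vector of a context, while the advantage of any policy grows linearly.

For (b), the learner consults the hidden policy only after an alarm reports that its regret has become too large. Triggering the alarm takes more exploration than the policy is worth.

For (c), we hide the comparator among decoy policies that live on dyadic time intervals. With high probability, each offline query has an optimal answer made of decoys that have already expired.

### 1.2 Our contributions

Table 1 summarizes the results. The main one is the matching pair of bounds in its first row. We also show that exponential cost suffices for $\sqrt T$ regret, so the obstruction is computational.

| Access to $\Pi$ | Previous boosting bound [14] | Our upper bound | Our lower bound |
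|---|---|---|---|
| Weak online learner | $K(D/\alpha^2)^{1/4}T^{3/4}$ | $(K^2D/\alpha^2)^{1/3}T^{2/3}$ | $(K^2D/\alpha^2)^{1/3}T^{2/3}$ |
| Online learner and offline oracle ($\alpha=1$, $K=2$) | $D^{1/4}T^{3/4}$ | $D^{1/3}T^{2/3}$ | $\min\{D^{1/3}T^{2/3},(DT)^{4/7}\}$ |

*Table 1: Regret of polynomial-cost reductions, suppressing logarithmic factors and the trivial cap $T$.*

The second row rules out $\sqrt T$ regret even when both oracles are available. Its bounds match for $T\le D^{5/2}$. For longer horizons, we do not determine where between $4/7$ and $2/3$ the exponent lies.

### 1.3 Related work

Uniform exploration with an offline oracle gives regret of order $T^{2/3}$ on i.i.d. data [15], and Agarwal et al. [1] attain $\sqrt T$. For stochastic contexts and adversarial losses, the rate was improved from $T^{3/4}$ [16] to $T^{2/3}$ [17], and recently to $\sqrt T$ up to logarithms [4]. Buzaglo and Hazan [9] pass from full information to bandit feedback in that setting by uniform exploration, with regret $\tilde O(K^{2/3}T^{2/3}(\log|\Pi|)^{1/3})$. Hazan and Koren [13] show that offline oracles alone do not give efficient adversarial online learning. Their oracle also answers with experts that are good only on the past. Our construction must in addition supply a low-regret online learner.

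Boosting with bandit feedback was studied by Brukhim and Hazan [7] and by Hazan and Singh [14]. The latter is the closest work, and we adopt its notion of weak learner. We know of no earlier lower bound above $\sqrt T$ for contextual bandits in that model.

Our upper bound combines known ingredients, and for $\alpha=1$ it is folklore. Rescaling weak predictions by $1/\alpha$ and then projecting is due to [14], and was applied to policies by Brukhim, Hazan and Singh [8]. Choosing the weak learners' costs by online gradient ascent follows [6]. In the lower bounds we use the projection reduction of Cutkosky and Orabona [10] and the method of sleeping experts [12].

## 2 Preliminaries

**Notation.** The actions are $A=\{0,\dots,K-1\}$, with $K\ge2$. Let $\Delta$ be the simplex over $A$, let $e_a$ be its vertices, and let $u$ be the uniform distribution. Put $k=K-1$ and $\kappa=1+\ln K$. The letters $c$ and $C$ denote positive absolute constants.

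**Contextual bandits.** A policy maps a finite context set $X$ to $A$. A possibly random sequence $(x_t,\ell_t)\in X\times[0,1]^K$, $t\le T$, is chosen in advance. In round $t$ the algorithm sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. Define
$$\mathrm{Regret}=\max_{\pi\in\Pi}\ \mathbb E\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\pi(x_t))\big].$$

### 2.1 Weak learning

A *history* $H$ is a list of pairs $(x_s,g_s)\in X\times[-1,1]^K$. We call the $g_s$ cost vectors, to distinguish them from the true losses. We write $H_{<s}$ for the first $s-1$ pairs.

**Definition 1 (Weak online learner).** Let $\alpha\in(0,1]$ and $D\ge1$. An $(\alpha,D)$-weak learner for $\Pi$ is a map $(H,x)\mapsto W(H,x)\in\Delta$ such that, for every $m$ and every history of length $m$,
$$\sum_{s=1}^m\langle g_s,W(H_{<s},x_s)\rangle\le\alpha\min_{\pi\in\Pi}\sum_{s=1}^m g_s(\pi(x_s))+(1-\alpha)\sum_{s=1}^m\langle g_s,u\rangle+\sqrt{Dm}.$$

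This is the definition of [14], with regret $\sqrt{Dm}$ at every horizon $m$. Exponential weights satisfies it with $\alpha=1$ and $D=O(1+\log|\Pi|)$.

### 2.2 Modes of accessing the policy class

A *reduction* is a randomized bandit algorithm that knows $X,K,T,\alpha,D$ and accesses $\Pi$ only through oracle calls. A call on a history of length $m$ costs $m+1$. A reduction has *budget* $Q$ if its total cost is at most $Q$, whatever answers it receives. All other computation is free.

In the **online model**, the reduction may call $W(H,x)$ on any history and context.

In the **two-oracle model**, it may also submit a history to an offline oracle. This returns a policy in $\Pi$ minimizing $\sum_sg_s(\pi(x_s))$, which the reduction may evaluate then or later. In this model, calls and evaluations may mention only contexts revealed so far, including the current one. The restriction expresses that future contexts are unknown.

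## 3 Algorithm & Main Results

### 3.1 Aggregating weak predictions

The aggregator keeps $N$ histories $H^1,\dots,H^N$, initially empty. Making a prediction does not change its state.

> **Algorithm 1: Aggregator**
>
> *Predict on $x$.*
> 1. For $n=1,\dots,N$, set $y^n=u+(W(H^n,x)-u)/\alpha$.
> 2. Return the Euclidean projection $p$ of $\bar y=\frac1N\sum_ny^n$ onto $\Delta$.
>
> *Update on $(x,g)$, where $\|g\|_2\le1$.* Set $z^1=0$. For $n=1,\dots,N$:
> 1. Append $(x,(g+z^n)/2)$ to $H^n$.
> 2. Pick $a^n\in\arg\max_az^n(a)$.
> 3. Let $z^{n+1}$ be the projection of $z^n+\frac{\alpha}{2\sqrt N}(y^n-e_{a^n})$ onto the Euclidean unit ball.

> **Algorithm 2: Bandit Boosting**
>
> For $t=1,\dots,T$:
> 1. Obtain the aggregator's prediction $p_t$ on $x_t$.
> 2. With probability $1-\nu$, play $a_t\sim p_t$ and make no update.
> 3. Otherwise play $a_t\sim u$ and update on $(x_t,\ell_t(a_t)e_{a_t})$.

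### 3.2 Main results

**Theorem 2.** Let $\nu=\min\{1,(K^2D/(\alpha^2T))^{1/3}\}$ and $N=\lceil\nu T/D\rceil$. Algorithm 2 has budget $O(T^3)$. For every $(\alpha,D)$-weak learner and every sequence of contexts and losses,
$$\mathrm{Regret}\le5\,(K^2D/\alpha^2)^{1/3}\,T^{2/3}.$$

Our main result is that no reduction of moderate budget does substantially better.

**Theorem 3.** Suppose $D/\alpha^2\ge C\kappa\ln(2QT)$. For every reduction with budget $Q$ in the online model, there are a class $\Pi$ with $\ln|\Pi|\le D$, an $(\alpha,D)$-weak learner for it, and an i.i.d. sequence $(x_t,\ell_t)$ such that
$$\mathrm{Regret}\ge c\min\Big\{T,\ \Big(\frac{K^2D}{\alpha^2\kappa}\Big)^{1/3}T^{2/3}\Big\}.$$

The allowed budget cannot be enlarged by more than logarithmic factors in its exponent. This follows from the expert construction of Ben-David, Pál and Shalev-Shwartz [5].

**Proposition 4.** In the online model, some reduction with budget $(KT)^{O(D/\alpha^2)}$ has regret at most $12\sqrt{KDT\ln(KT+1)}/\alpha$.

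An offline oracle would solve the i.i.d. instances of Theorem 3 at the rate $\sqrt T$ [1]. On adversarial contexts it does not give this rate.

**Theorem 5.** Let $\lambda=\ln(2KTQ)$ and suppose $D\ge C\lambda^5$. For every reduction with budget $Q$ in the two-oracle model, there are a class $\Pi$ with $\ln|\Pi|\le D$, a $(1,D)$-weak learner and an exact offline oracle for it, and a sequence of contexts and losses such that
$$\mathrm{Regret}\ge\frac{c}{\lambda^4}\min\Big\{T,\ (K^2D)^{1/3}T^{2/3},\ (KDT)^{4/7},\ (DT)^{2/3}\Big\}.$$

Taking $K=2$ and $D=\ln^6T$ gives the following.

**Corollary 6.** Fix $b<4/7$. No reduction with budget $\mathrm{poly}(K,D,T)$ guarantees regret $\mathrm{poly}(K,D,\log|\Pi|)\,T^b$ in the two-oracle model, even for $\alpha=1$.

## 4 Sketch of the analysis

**Upper bound.** The aggregator has regret $O(\sqrt{Dm}/\alpha)$ over its $m\approx\nu T$ updates. Importance weighting multiplies this by $K/\nu$, and exploration adds $\nu T$.

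**Learning without the policy.** The lower bounds rest on the following procedure. It takes suggested predictions, called *anchors*, and adds an unconstrained bet on each context. Let $\Phi(\psi)=\frac12\|\psi\|_{2\kappa}^2$. Ties are broken by fixed rules.

> **Algorithm 3: Guard with rate $\eta>0$**
>
> Initialize $\psi_x=0\in\mathbb R^K$ for every context $x$. In step $s$:
> 1. Receive $x_s$ and an anchor $b_s\in\Delta$. Set $y_s=b_s+\nabla\Phi(\psi_{x_s})$.
> 2. Predict a point $p_s\in\Delta$ nearest to $y_s$ in $\ell_1$, and receive $g_s\in[-1,1]^K$.
> 3. Set $\tilde g_s=g_s+z_s$, where $z_s$ is a subgradient at $y_s$ of the $\ell_1$ distance to $\Delta$.
> 4. Update $\psi_{x_s}\leftarrow\psi_{x_s}-\eta\tilde g_s$.

**Lemma 7.** The guard satisfies $\|\tilde g_s\|_\infty\le2$. If context $x$ has occurred $m_x$ times, then for all $v,\mu\in\Delta$,
$$\eta\sum_{s:x_s=x}\langle g_s,p_s-v\rangle\le\eta\sum_{s:x_s=x}\langle\tilde g_s,b_s-\mu\rangle+\langle\psi_x,v-\mu\rangle-\tfrac12\|\psi_x\|_\infty^2+11\kappa\eta^2m_x.$$

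The negative quadratic term absorbs the fluctuations of a random comparator.

**Lemma 8.** Fix $\psi_x\in\mathbb R^K$ and $\mu_x\in\Delta$ for $x$ in a finite set. Let $v_x\in\Delta$ be independent random vectors with means $q_x$. For every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$,
$$\sum_x\Big(\langle\psi_x,v_x-\mu_x\rangle-\tfrac12\|\psi_x\|_\infty^2\Big)\le\sum_x\|q_x-\mu_x\|_1^2+2\Lambda.$$

**The price of exploration.** A hidden policy departs from a safe action on a $\rho$ fraction of the contexts, and so gains about $\rho T$. One exploratory round moves its posterior mean on one context by $O(\rho/K)$. By the two lemmas, a guard anchored at the prior mean remains a valid learner until about $DK^2/\rho^2$ rounds have been spent exploring. Equating this cost with $\rho T$ gives Theorem 3 for $\alpha=1$.

**Hiding from the offline oracle.** We split time into $B$ blocks and let the reduction learn the hidden policy on each block once it ends. The comparator follows the hidden policy on a random $\theta$ fraction of the rounds. The online learner then needs only a $\theta$ fraction of the hidden policy's advantage. As a result, being surprised anew in every block adds only about $B\theta^2$ to $D$. Decoys keep the offline oracle from revealing which fraction was chosen. Balancing these requirements gives the exponent $4/7$.

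Complete proofs are in the appendices.

## 5 Conclusions

We have determined, up to a factor $O((\log K)^{1/3})$, the regret of efficient reductions from contextual bandits to weak online learning. We have also shown that an additional offline oracle does not yield $\sqrt T$ regret. Several questions remain.

- Is regret $\mathrm{poly}(K,D,\log|\Pi|)\,T^{4/7}$ attainable in the two-oracle model?
- Our online learners output a distribution over actions after seeing the context. What is the optimal rate if the learner must commit to a member of $\Pi$ beforehand? Our lower bounds do not cover that stronger oracle.
- Does the same gap hold, under a standard complexity assumption, for a natural and explicitly described policy class?

## A Analysis of the Boosting Algorithm (Proofs of Theorem 2 and Proposition 4)

Both results use the following guarantee. All claims are proved in Appendix D.

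**Claim 9.** Suppose the aggregator is updated on $(x_s,g_s)$, $s\le m$, and let $p_s$ be its prediction just before update $s$. For every $\pi\in\Pi$,
$$\sum_{s=1}^m\langle g_s,p_s-e_{\pi(x_s)}\rangle\le\frac{2\sqrt{Dm}}\alpha+\frac{2m}{\alpha\sqrt N}.$$

*Proof of Theorem 2.* Each round makes $N\le T$ calls of cost at most $T$, which gives the budget. If $\nu=1$, the regret bound exceeds $T$, so assume $\nu<1$.

Let $g_t$ be the update vector in round $t$, or zero if there is no update. Given the data sequence and the earlier rounds, its mean is $(\nu/K)\ell_t$. The expected number of updates is $\nu T$. By Claim 9, Jensen's inequality and the choice of $N$,
$$\mathbb E\sum_t\langle\ell_t,p_t-e_{\pi(x_t)}\rangle\le\frac K\nu\cdot\frac{4\sqrt{D\nu T}}\alpha=4\nu T.$$
Exploration adds at most $\nu T$. ∎

*Proof of Proposition 4.* Take $N=\lceil64/\alpha^2\rceil$ and fix $\pi\in\Pi$. Consider a classifier that outputs the aggregator's most likely action. It updates only when this action differs from $\pi(x)$, using $g=-e_{\pi(x)}$. Each update contributes at least $1/2$ to the left side of Claim 9. The number $m$ of updates therefore satisfies $m/2\le2\sqrt{Dm}/\alpha+m/4$, so $m\le m_0:=64D/\alpha^2$.

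Create an expert for every list of at most $m_0$ pairs $(t,a)$ with distinct rounds. In a listed round, the expert plays $a$ and updates its own aggregator with $-e_a$. In other rounds it plays its aggregator's most likely action. For each $\pi$, some expert agrees with $\pi$ in all rounds.

There are at most $(KT+1)^{m_0}$ experts, so all can be simulated within the stated budget. Exp4 over $n$ experts has regret at most $\sqrt{2KT\ln n}$ [2, 18], which gives the bound. ∎

## B Analysis for the Online Model (Proof of Theorem 3)

**Tunable learners.** Call a family of maps $(V_\eta)_{\eta>0}$ with values in $\Delta$ *$(E,\beta)$-tunable* for $\Pi$ if, for every $\eta$, every history of length $m$, and every $\pi\in\Pi$,
$$\eta\sum_{s=1}^m\langle g_s,V_\eta(H_{<s},x_s)-e_{\pi(x_s)}\rangle\le E+\beta\eta^2m.$$

**Claim 10.** If $49E\beta\le D/\alpha^2$, an $(E,\beta)$-tunable family yields an $(\alpha,D)$-weak learner. Each call to it is answered by one call, of no greater cost, to some $V_\eta$.

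It thus suffices to construct a tunable family and let the reduction call it at rates of its choice.

**A planted block.** Fix $\rho\in(0,1/4]$. A block consists of a finite set of contexts and $\tau$ rounds with distinct contexts from that set. Call action $0$ *safe* and the others *risky*.

Draw a hidden policy $h$ independently at each context. It equals $0$ with probability $1-\rho$, and each risky action with probability $\rho/k$. Write $\bar h=\mathbb E\,e_{h(x)}$.

The safe action always has loss $1/4$. A risky action $a$ has loss $0$ if $a=h(x_t)$. Otherwise its loss is an independent fair coin in $\{0,1\}$.

**The shield.** For a parameter $\Lambda>0$, put
$$E_1=8\rho^3\tau/k^2+1+2\Lambda.$$
The *shield* with rate $\eta$ runs the guard with rate $\eta$ and constant anchor $\bar h$. Its *alarm* rings after the first step $m$ at which
$$\eta\sum_{s=1}^m\langle g_s,p_s-e_{h(x_s)}\rangle>E_1+11\kappa\eta^2m.\tag{1}$$
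From then on, the shield predicts $e_{h(x)}$ on context $x$. The step that rings the alarm adds at most $2\eta\le1+\eta^2$ to the left side of (1), and later steps add nothing. Hence, for every $h$,
$$\text{the shield is }(E_1+1,\,12\kappa)\text{-tunable for }\{h\}.\tag{2}$$

**Opening a block.** In the analysis, a block is *opened* once the reduction has played $\lceil2\rho\tau\rceil$ risky actions in it, or when it ends, whichever comes first. At that moment we disclose $h$ on the block. The reduction's *view* consists of its random bits and everything it has been told.

**Claim 11.** Suppose that before the opening, the view depends on this block's $h$ only through the losses of the actions played. Suppose also that it never depends on the coins of rounds not yet played. Then:

(i) The reduction's expected loss in the block is at least $\tau/4$.

(ii) Take any rate and history determined by the view before the opening, and run the guard on them with anchor $\bar h$. Given the view, (1) holds at the end of the history with probability at most $e^{-\Lambda}$.

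*Proof of Theorem 3.* Take $|X|=100T^3$ and draw the contexts independently and uniformly. Draw $h$ on all of $X$, generate the losses as above, and let $\Pi=\{h\}$. Given $h$, the data are i.i.d. Set
$$\tau=T,\qquad\Lambda=\ln(100QT),\qquad\rho=\min\Big\{\frac14,\Big(\frac{k^2D}{10^4\kappa\alpha^2T}\Big)^{1/3}\Big\}.$$
For $C$ large enough, $49\cdot12\kappa(E_1+1)\le D/\alpha^2$ and $\rho T\ge1/4$. By (2) and Claim 10, the shield gives an $(\alpha,D)$-weak learner.

Condition on a context sequence without repetitions, so that the whole game is one block. Define an *ideal game* with the same randomness, in which the alarm is disabled until the block is opened. Before the opening, the oracle's answers depend only on the calls. Thus Claim 11 applies to the ideal game.

The real and ideal games agree unless (1) holds for some prefix of a history submitted before the opening. There are at most $Q$ such prefixes. By Claim 11(ii), the games differ with probability at most $Qe^{-\Lambda}=1/(100T)$. By Claim 11(i), the expected loss in the real game is at least $T/4-1/100$. The expected loss of $h$ is $(1-\rho)T/4$.

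A repeated context has probability at most $1/(200T)$, and the loss difference always lies in $[-T,T]$. Removing the conditioning therefore costs at most $1/100$. The regret, averaged over $h$, is at least $\rho T/4-1/50\ge\rho T/8$. Some fixed $h$ attains this bound. ∎

## C Analysis for the Two-Oracle Model (Proof of Theorem 5)

**Parameters.** Let $d=D/(C\lambda^5)\ge1$, and set
$$R=\tfrac14\min\big\{T,\ (k^2d)^{1/3}T^{2/3},\ (kdT)^{4/7},\ (dT)^{2/3}\big\},\qquad\theta=\min\Big\{1,\frac d{\sqrt R}\Big\},\qquad\rho=\frac R{\theta T}.$$
Let $B=2^L$ be the least power of two that is at least $\max\{1,R/d\}$, and let $\tau=\lfloor T/B\rfloor$. Then $B\le T$ and $B\tau\ge T/2$. Checking the two cases in the definition of $\theta$ gives
$$\rho\le\tfrac14,\qquad\theta\rho\tau\le d,\qquad B\theta^2\le2d,\qquad\frac{\theta^2\rho^3T}{k^2}=\frac{R^3}{\theta k^2T^2}\le d.\tag{3}$$
Finally, put
$$M=(10KTQ)^{10},\qquad\Lambda=\ln M,\qquad S=\lceil6\theta\rho\tau+2(L+1)\Lambda\rceil.$$
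The quantities $L$, $\Lambda$ and $\kappa$ are all $O(\lambda)$, and $S=O(d+\lambda^2)$.

**The sequence.** The first $B\tau$ rounds have contexts $x_t=t$. They form $B$ independent planted blocks, numbered $0,\dots,B-1$, with hidden policy $h$. Any remaining rounds repeat the last context with zero loss, and we ignore them.

**The class.** A *node* of level $j\in\{0,\dots,L\}$ is a dyadic interval of $2^j$ blocks. We identify a node with its set of contexts. A *decoy* on node $I$ is a random map $f:I\to A$ that, independently for each $x$, equals $h(x)$ with probability $\theta$ and equals $0$ otherwise.

Given $h$, independently draw a list $F_I$ of $M^{L-j}$ decoys for each node $I$ of level $j$. The root has a single decoy, denoted $f^*$.

For $0\le i\le B$, let $\mathcal T_i$ be the tiling of blocks $0,\dots,i-1$ by nodes of decreasing size given by the binary expansion of $i$. A policy of *index* $i$ has three parts:

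- On each $J\in\mathcal T_i$, it equals some member of $F_J$.
- On block $i$, if $i<B$, it is any map with at most $S$ risky actions.
- On later blocks, it plays the safe action.

Let $\Pi$ consist of the policies of all indices. Then $f^*\in\Pi$, and for $C$ large enough,
$$\ln|\Pi|\le\ln(B+1)+(L+1)L\Lambda+S\ln(K\tau)=O(\lambda^3d)\le D.$$

The offline oracle returns a minimizer of smallest index. It breaks further ties by a fixed order on the list positions and the sparse map.

**The base learner.** Fix $\eta$. The base learner runs a guard with rate $\eta$. It also runs, for each block, a separate shield with rate $\eta/\theta$.

In step $s$, let $w_s$ be the prediction of the shield whose block contains $x_s$. The guard receives the anchor $b_s=\theta w_s+(1-\theta)e_0$, and its output $p_s$ is the base prediction. That shield is then fed $\tilde g_s/2\in[-1,1]^K$. The base learner depends on $h$ but not on the decoys.

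Let $\mu_x=\theta e_{h(x)}+(1-\theta)e_0$. This is the mean of $e_{f(x)}$ for a decoy $f$, given $h$. By (2), the $m'$ steps that fall in any one block satisfy
$$\eta\sum_s\langle\tilde g_s,b_s-\mu_{x_s}\rangle=2\theta^2\cdot\frac\eta\theta\sum_s\Big\langle\frac{\tilde g_s}2,w_s-e_{h(x_s)}\Big\rangle\le2\theta^2(E_1+1)+24\kappa\eta^2m'.$$
Let $m_I$ be the number of steps whose context lies in node $I$. Summing Lemma 7 over $x\in I$ gives, for every $f:I\to A$,
$$\eta\sum_{s:x_s\in I}\langle g_s,p_s-e_{f(x_s)}\rangle\le2B\theta^2(E_1+1)+35\kappa\eta^2m_I+\sum_{x\in I}\Big(\langle\psi_x,e_{f(x)}-\mu_x\rangle-\tfrac12\|\psi_x\|_\infty^2\Big).\tag{4}$$

Set $E_2=2B\theta^2(E_1+1)+2(L+1)\Lambda$. The *alarm of node $I$* rings after the first step at which some $f\in F_I$ satisfies
$$\eta\sum_{s:x_s\in I}\langle g_s,p_s-e_{f(x_s)}\rangle>E_2+35\kappa\eta^2m_I.\tag{5}$$

**The online learner.** We combine the base learner with the decoys through a standard sleeping-experts bound.

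**Claim 12.** Suppose there are $n$ experts, and in each step a nonempty set of them is awake and predicts in $\Delta$. For every $\eta>0$, there is a rule that uses only the predictions of awake experts and has the following guarantee. For each expert, $\eta$ times the regret to it over its $m'$ awake steps is at most $\ln n+\eta^2m'/2$.

Let $V_\eta$ apply this rule to three kinds of experts:

- For each node $I$, one expert follows the base learner. It is awake on $I$ up to and including the step that rings the alarm of $I$.
- For each node $I$ and each $f\in F_I$, one expert follows $f$. It is awake on $I$ after that alarm has rung.
- For each block $i$ and each map on it with at most $S$ risky actions, one expert follows that map on block $i$ and plays safe on later blocks. It is always awake on blocks $i,\dots,B-1$.

Their number satisfies $n\le2B(M^L+1)+B(K\tau)^S$, so $\ln n=O(\lambda^3d)$.

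Consider a policy of index $i$ that uses $f\in F_J$ on $J\in\mathcal T_i$. On steps in $J$ up to the alarm, compare $V_\eta$ with the base learner by Claim 12. On the same steps, compare the base learner with $f$ using the failure of (5). The ringing step adds at most $1+\eta^2$. After the alarm, compare $V_\eta$ with $f$ directly. Thus $\eta$ times the regret on $J$ is at most
$$2\ln n+E_2+1+37\kappa\eta^2m_J.$$

An expert of the third kind covers the steps in blocks $i,\dots,B-1$. So for every realization of $h$ and the decoys, the family $V_\eta$ is $(E,37\kappa)$-tunable for $\Pi$, where
$$E=(L+2)(2\ln n+E_2+1).$$
By (3), $E_2=O(\lambda^2d)$, and hence $E=O(\lambda^4d)$. For $C$ large enough, $49\cdot37\kappa E\le D$. Claim 10 now gives a $(1,D)$-weak learner.

**The ideal game.** While block $i$ is being played, call a node *complete* if it lies within blocks $0,\dots,i-1$. The ideal game uses the same randomness as the real one, with three changes:

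- The reduction is told $h$ on every opened block and $F_I$ for every complete node.
- The alarms of unopened blocks' shields, and of incomplete nodes, are disabled.
- The offline oracle minimizes only over policies of index at most $i$.

Every oracle answer in this game is determined by the call and the disclosed information. Hence Claim 11 applies to each block, and the expected loss is at least $B\tau/4$. Moreover, given $h$ and the view, the lists of incomplete nodes still consist of independent decoys.

The two games agree unless one of the following events occurs for the calls of the ideal game.

*1. A disabled shield alarm would ring.* The history fed to that shield is determined by the call. By Claim 11(ii), a union bound over at most $Q$ prefixes gives probability at most $Q/M$.

*2. A disabled node alarm would ring.* Condition on $h$ and the view. This fixes the run of the real base learner on the submitted history, and hence the vectors $\psi_x$ in (4). For a decoy of an incomplete node, apply Lemma 8 with $q_x=\mu_x$ and parameter $(L+1)\Lambda$. By (4), inequality (5) holds at a given prefix with probability at most $M^{-(L+1)}$. Each step lies in $L+1$ nodes, each with at most $M^L$ decoys. The total probability is at most $Q(L+1)/M$.

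*3. Some decoy has more than $S$ risky actions in one block.* This count is binomial with mean $\theta\rho\tau\le S/6$. By the Chernoff bound, it exceeds $S$ with probability at most $2^{-S}\le M^{-(L+1)}$. There are at most $(L+1)BM^L$ pairs of a decoy and a block. The total probability is at most $(L+1)B/M$.

*4. In an offline call during block $i$, for some $J\in\mathcal T_i$, a decoy of a strict ancestor of $J$ has smaller cost on $J$ than every member of $F_J$.* The call may depend on $F_J$, so we need a bound that is uniform over calls.

Condition on $h$. A decoy on $J$ is determined by at most $T$ bits, and its cost is affine in those bits. The outcomes with cost below a threshold thus form a halfspace of the cube. By Sauer's lemma, there are at most $2^{(T+1)^2}$ such sets. Except with probability $1/M$, the list $F_J$ meets every one of them whose probability exceeds
$$\varepsilon_J=\frac{(T+1)^2+\Lambda}{|F_J|}.$$

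Suppose $F_J$ has this property. For any call, the outcomes that beat all of $F_J$ then have probability at most $\varepsilon_J$. The strict ancestors of $J\in\mathcal T_i$ are incomplete, and together they have at most $2|F_J|/M$ decoys. Summing over nodes and calls, event 4 has probability at most
$$\frac{2B+2Q(L+1)\big((T+1)^2+\Lambda\big)}M.$$

**Agreement of the two games.** Outside events 1 and 2, the online answers agree. We check that outside events 3 and 4, the offline answers agree too.

Consider a call during block $i$ and a policy $\pi$ of index $i'>i$. Let $I\in\mathcal T_{i'}$ contain block $i$, and let $f\in F_I$ be the decoy that $\pi$ uses there. The tiling $\mathcal T_i$ consists of the nodes of $\mathcal T_{i'}$ preceding $I$, together with some strict descendants $J$ of $I$.

On each such $J$, replace $f$ by the cheapest member of $F_J$. Keep $f$ on block $i$, and play safe afterwards. Since event 3 fails, the result is a policy of index $i$. Since event 4 fails and the call mentions no later block, its cost is at most that of $\pi$. So the smallest index of a minimizer is at most $i$, and both oracles return the same policy.

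**The regret.** By the choice of $M$, the four probabilities sum to at most $1/(100T)$. The expected loss in the real game is therefore at least $B\tau/4-1/100$. The expected loss of $f^*$ is $(1-\theta\rho)B\tau/4$. Since $R\ge1/4$, the average regret is at least
$$\frac{\theta\rho B\tau}4-\frac1{100}\ge\frac R8-\frac1{100}\ge\frac R{16}.$$
Fix a realization of $h$ and the decoys that attains this bound. Substituting $d=D/(C\lambda^5)$ and $k\ge K/2$ proves the theorem. ∎

## D Proofs of Supporting Claims

### D.1 The guard (Lemma 7)

Let $\delta(y)$ be the $\ell_1$ distance from $y$ to $\Delta$. It is convex and $1$-Lipschitz in $\ell_1$, so $\|z_s\|_\infty\le1$ and $\|\tilde g_s\|_\infty\le2$. Since $\delta(v)=0$, the subgradient inequality gives
$$\langle g_s,p_s-y_s\rangle\le\delta(y_s)\le\langle z_s,y_s-v\rangle.$$
Write $\psi$ for the value of $\psi_x$ before step $s$. Then
$$\langle g_s,p_s-v\rangle\le\langle\tilde g_s,y_s-v\rangle=\langle\tilde g_s,b_s-\mu\rangle+\langle\tilde g_s,\mu-v\rangle+\langle\tilde g_s,\nabla\Phi(\psi)\rangle.\tag{6}$$

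For $r\ge2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$ [3]. With $r=2\kappa$, we have $\|\tilde g_s\|_r^2\le4K^{1/\kappa}\le4e$. Therefore
$$\eta\langle\tilde g_s,\nabla\Phi(\psi)\rangle\le\Phi(\psi)-\Phi(\psi-\eta\tilde g_s)+11\kappa\eta^2.$$

Multiply (6) by $\eta$ and sum over the steps with context $x$. The middle terms sum to $\langle\psi_x,v-\mu\rangle$. The potentials telescope to $-\Phi(\psi_x)\le-\frac12\|\psi_x\|_\infty^2$. ∎

### D.2 Random comparators (Lemma 8)

By Hölder's inequality and $ab\le a^2+b^2/4$,
$$\langle\psi_x,q_x-\mu_x\rangle\le\|q_x-\mu_x\|_1^2+\tfrac14\|\psi_x\|_\infty^2.$$
It remains to bound $Z=\sum_x\big(\langle\psi_x,v_x-q_x\rangle-\frac14\|\psi_x\|_\infty^2\big)$. Each inner product is centered and lies in an interval of length $2\|\psi_x\|_\infty$. Hoeffding's lemma and independence give $\mathbb E\,e^{Z/2}\le1$. By Markov's inequality, $\Pr[Z>2\Lambda]\le e^{-\Lambda}$. ∎

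### D.3 The aggregator (Claim 9)

Fix one update, and let $\varphi_n(z)=\langle z,y^n\rangle-\max_az(a)$. This function is concave. At $z^n$ it has supergradient $y^n-e_{a^n}$, whose Euclidean norm is at most $2/\alpha$.

Online gradient ascent on the unit ball, started at zero with step $\zeta$, therefore has regret at most $1/(2\zeta)+2\zeta N/\alpha^2$. For our step size this equals $2\sqrt N/\alpha$. The dual formula for the distance to $\Delta$ gives
$$\|\bar y-p\|_2=\max_{\|z\|_2\le1}\frac1N\sum_n\varphi_n(z)\le\frac1N\sum_n\langle z^n,y^n-e_{\pi(x)}\rangle+\frac2{\alpha\sqrt N}.$$
Since $\langle g,p-\bar y\rangle\le\|\bar y-p\|_2$, we obtain
$$\langle g,p-e_{\pi(x)}\rangle\le\frac1N\sum_n\langle g+z^n,y^n-e_{\pi(x)}\rangle+\frac2{\alpha\sqrt N}.$$

Definition 1, applied to $H^n$ and multiplied by $2/\alpha$, gives
$$\sum_s\langle g_s+z_s^n,y_s^n-e_{\pi(x_s)}\rangle\le2\sqrt{Dm}/\alpha.$$
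Summing the preceding inequality over the updates completes the proof. ∎

### D.4 Tuning the rate (Claim 10)

On steps $2^j,\dots,2^{j+1}-1$, run a fresh copy of $V_\eta$ with $\eta=\sqrt{E/(\beta2^j)}$. The resulting learner $V$ has regret at most
$$\sum_{j:\,2^j\le m}2\sqrt{E\beta2^j}\le7\sqrt{E\beta m}\le\sqrt{Dm}/\alpha.$$
Hence $W=\alpha V+(1-\alpha)u$ satisfies Definition 1. A call to $W$ needs one call to $V_\eta$, on a suffix of the history. ∎

### D.5 A planted block (Claim 11)

Before the opening, the likelihood of the view factorizes over contexts. This is because each action is determined by the earlier view, and each context is played at most once. So the values $h(x)$ are independent given the view. They keep their prior law wherever no risky action has been played.

**Part (i).** A risky action chosen before the opening has conditional expected loss $(1-\rho/k)/2\ge3/8$. This exceeds the safe loss by at least $1/8$.

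Let $P$ be the probability that the reduction reaches $\lceil2\rho\tau\rceil$ risky actions in the block. Its expected excess over the safe loss, up to the opening, is at least $P\cdot2\rho\tau/8$.

After the opening, it can gain in expectation only in rounds with $h(x_t)\ne0$, and at most $1/4$ in each. Just before disclosure, the remaining values $h(x_t)$ have their prior law. The expected gain is thus at most $P\rho\tau/4$, which does not exceed the earlier excess.

**Part (ii).** Suppose the risky action $a$ was played at $x$, and write $\epsilon=\rho/k$. The observation changes the probability of $h(x)=a$ from $\epsilon$ to either $0$ or $2\epsilon/(1+\epsilon)$. It rescales the other probabilities by a common factor. So the posterior mean $q_x$ of $e_{h(x)}$ satisfies $\|q_x-\bar h\|_1\le2\epsilon$. Consequently,
$$\sum_x\|q_x-\bar h\|_1^2\le(2\rho\tau+1)\frac{4\rho^2}{k^2}\le\frac{8\rho^3\tau}{k^2}+1.$$

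Apply Lemma 7 with $b_s=\mu=\bar h$ and $v=e_{h(x)}$, and sum over $x$. The vectors $\psi_x$ are determined by the view. Lemma 8 then shows that (1) has conditional probability at most $e^{-\Lambda}$. ∎

### D.6 Sleeping experts (Claim 12)

Start all weights at $1$. Predict the weighted average $p$ of the awake experts' predictions $p^j$. On cost vector $g$, multiply each awake weight by $\exp(\eta\langle g,p-p^j\rangle-\eta^2/2)$.

Under the normalized awake weights, $\langle g,p-p^j\rangle$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma, the total weight never increases. Each weight is therefore at most $n$, and taking logarithms gives the claim. ∎
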